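\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3.4cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diam}{diam}

\title[ReLU Nets of Minimal Width by Sorting and Clipping]
{Constructing ReLU Nets of Minimal Width\\ by Sorting and Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hanin and Sellke proved that deep $\Relu$ nets of width $d+m$ uniformly
approximate every continuous function $f:[0,1]^d\to\R^m$, and that nets of
width $d$ do not. We give a short, self-contained proof. The approximating net
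runs through a list of sample points $p$ in order of increasing norm. At each
one it clips its current output to an interval centered at $f(p)$, with radius
proportional to $\langle p,p-x\rangle$. The identity
$2\langle p,p-x\rangle=|x-p|^2+|p|^2-|x|^2$ then replaces the geometric
construction of the original proof, in all dimensions at once. Counting the
sample points recovers the original depth estimate on convex domains, with an
explicit constant.
\end{abstract}
\maketitle

\section{Introduction}

A neural net with one hidden layer can approximate any continuous function on a
cube, provided that the layer is wide enough \cite{Cybenko,HSW}. Width can be
traded for depth, but only up to a point, because each layer sees nothing except
the output of the layer before it. Hanin and Sellke \cite{HS} located this point
for scalar functions and the activation $\Relu(t)=\max(0,t)$: one needs exactly
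one more neuron per layer than there are input variables. The aim of this article
is to give a simpler proof of their theorem.

With one further neuron the problem is much easier. The net can then store the
input and a running sum, and use the spare neuron to evaluate the units of a
shallow net one at a time; see Hanin \cite{Hanin} and Kidger--Lyons \cite{KL}.
The difficulty is to do without the spare neuron. Later work has treated $L^p$
approximation \cite{PYLS,KMP} and has obtained other uniform bounds by
approximating diffeomorphisms \cite{Hwang}. For the upper bound stated below,
however, the simplest earlier proof known to us is still the original one.

We now fix notation. A \emph{$\Relu$ net} of depth $k$, with $d$ inputs and $m$
outputs, is a map $\R^d\to\R^m$ written as
\begin{equation}\label{E:net}
A_k\circ\Relu\circ A_{k-1}\circ\cdots\circ\Relu\circ A_1,
\end{equation}
where the $A_i$ are affine and $\Relu$ acts on each coordinate. Its \emph{hidden
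layers} are the outputs of the $k-1$ copies of $\Relu$, and its \emph{width} is
the largest of their dimensions. We write $|\cdot|$ for the Euclidean norm on
$\R^d$ and $\norm{\cdot}$ for the maximum norm on $\R^m$. Let $w_{\min}(d,m)$ be
the least $w$ such that every continuous $f:[0,1]^d\to\R^m$ is a uniform limit of
$\Relu$ nets of width at most $w$.

\begin{theorem}[Hanin--Sellke]\label{T:main}
For all $d,m\geq1$,
\[d+1\leq w_{\min}(d,m)\leq d+m.\]
\end{theorem}

\noindent The upper bound is attained not only for $m=1$, but also for
$(d,m)=(1,2)$ \cite{PYLS} and for $m\leq d\in\{2,3,4,7,8\}$ \cite{CW}.

Our approximation is given by one formula. List the grid
$\{\frac1n,\frac2n,\ldots,1\}^d$ as $p_1,\ldots,p_N$ in order of increasing norm.
Given an input $x$, start from $y=0$ and, for $k=1,\ldots,N$, replace $y$ by
\[\max\Big(f(p_k)-2M\langle p_k,p_k-x\rangle,\
\min\big(f(p_k)+2M\langle p_k,p_k-x\rangle,\ y\big)\Big).\]
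If first $M$ and then $n$ are chosen large, the final value of $y$ is uniformly
close to $f(x)$. We prove this in \S\ref{S:UB}, with any compact set in place of
the cube, and we also estimate the depth there. The lower bound is proved in
\S\ref{S:LB}.

Two comments on sources are in order. First, the plan of the upper bound comes
from \cite{HS}: keep $x$ in $d$ neurons, clip the other $m$ between affine
functions $f(p)\pm\ell(x)$, and work outward from the origin. In \cite{HS} the
functions $\ell$ are obtained from chords and tangents of concentric circles. An
extension lemma attaches a small triangle to the region where $f$ is already
approximated, rings of triangles enlarge a disk to a slightly bigger disk, and
the picture is rotated to reach higher dimensions. What is new here is the closed
formula for $\ell$, and the observation that with this formula it suffices to
sort the sample points. No region has to be tracked, and the error is checked at
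one input at a time. The only property of $f$ that we use is the quadratic
estimate \eqref{E:quad}, which we borrow from the standard proof of Korovkin's
theorem \cite{Korovkin}.

Second, we claim no novelty for the lower bound. It follows from a maximum
principle stated by Beise and Dias Da Cruz \cite{BD}, which we prove by Johnson's
method \cite{Johnson} of perturbing the hidden layers into homeomorphisms.

\section{Proof of the Upper Bound in Theorem \ref{T:main}}\label{S:UB}

Throughout this section $K\subseteq\R^d$ is nonempty and compact. For real
numbers $y,c,r$, put
\[\clip(y;c,r)=\max\big(c-r,\ \min(c+r,\ y)\big).\]
When $r\geq0$, this is the point of $[c-r,c+r]$ nearest to $y$. For $y,c\in\R^m$
and $r\in\R$, we read this formula, and the similar ones below, one coordinate at
a time.

\begin{definition}
A \emph{clipping chain} of length $N$ is a function $g=g_N:\R^d\to\R^m$ obtained
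from vectors $c_k\in\R^m$ and affine functions $r_k:\R^d\to\R$ by the recursion
\[g_0=0,\qquad g_k(x)=\clip\big(g_{k-1}(x);\,c_k,\,r_k(x)\big),
\qquad k=1,\ldots,N.\]
\end{definition}

\noindent Clipping chains are special cases of the max-min strings of \cite{HS}.
The upper bound is the combination of the next two statements. The first is
essentially \cite[Proposition 2]{HS}.

\begin{proposition}\label{P:net}
Each clipping chain of length $N$ agrees on $K$ with a $\Relu$ net of width $d+m$
and depth $2N+1$.
\end{proposition}

\begin{proposition}\label{P:dense}
Let $f:K\to\R^m$ be continuous and let $\ep>0$. Then some clipping chain $g$
satisfies $\norm{f(x)-g(x)}\leq\ep$ for all $x\in K$.
\end{proposition}

\noindent Theorem \ref{T:main} needs nothing more. To estimate the depth as well,
let
\[\omega_f(\delta)=\sup\{\norm{f(x)-f(x')}:\ x,x'\in K,\ |x-x'|\leq\delta\}.\]

\begin{proposition}\label{P:depth}
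Suppose in addition that $K$ is convex, that $0<\delta\leq R:=\diam(K)$, and that
$\omega_f(\delta)\leq\ep$. Then the chain in Proposition \ref{P:dense} can be
chosen of length at most $(25R/\delta)^{d+1}$.
\end{proposition}

\subsection{Proof of Proposition \ref{P:net}}
Set
\[u_k=\Relu\big(c_k+r_k(x)-g_{k-1}(x)\big),\qquad
v_k=\Relu\big(2r_k(x)-u_k\big).\]
Since $\min(b,y)=b-\Relu(b-y)$ and $\max(a,y)=a+\Relu(y-a)$, we have
\[g_k(x)=c_k-r_k(x)+v_k.\]
Choose $x_0$ so that $\tilde x=x+x_0$ has nonnegative coordinates, and is thus
fixed by $\Relu$, for every $x\in K$. In the list
\[x,\quad(\tilde x,u_1),\quad(\tilde x,v_1),\quad\ldots,\quad
(\tilde x,u_N),\quad(\tilde x,v_N),\]
each entry after the first is $\Relu$ of an affine function of the previous one,
and $g_N(x)$ is an affine function of the last. This is the required net. \qed

\subsection{Proof of Proposition \ref{P:dense}}\label{S:dense}
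There is an $M\geq0$ such that
\begin{equation}\label{E:quad}
\norm{f(x)-f(p)}\leq\frac\ep2+M|x-p|^2\qquad\text{for all }x,p\in K.
\end{equation}
Indeed, take $\eta>0$ with $\omega_f(\eta)\leq\ep/2$ and let
$M=2\max_K\norm f/\eta^2$. For $p\in K$, consider the affine function
\begin{equation}\label{E:radius}
r_p(x)=2M\langle p,p-x\rangle=M\big(|x-p|^2+|p|^2-|x|^2\big).
\end{equation}
Write $K$ as a union of nonempty compact sets $K_1,\ldots,K_N$ whose diameters
are so small that
\begin{equation}\label{E:small}
r_p(x)\leq\frac\ep4\qquad\text{whenever $p$ and $x$ lie in the same $K_k$.}
\end{equation}
Let $p_k$ be a point of largest norm in $K_k$, and number the sets so that
$|p_1|\leq\cdots\leq|p_N|$. We claim that the chain with $c_k=f(p_k)$ and
$r_k=r_{p_k}$ works. The coordinates do not interact, so in checking this we may
suppose that $m=1$.

Fix $x\in K$, say $x\in K_j$, and let $J=[f(x)-\ep,f(x)+\ep]$. For $k\geq j$ we
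have $|x|\leq|p_k|$, so $r_k(x)\geq M|x-p_k|^2$ by \eqref{E:radius}. By
\eqref{E:quad}, each of the intervals
\[I_k=[c_k-r_k(x),\ c_k+r_k(x)],\qquad k\geq j,\]
therefore contains a point $z_k$ within $\ep/2$ of $f(x)$. The interval $I_j$ has
length at most $\ep/2$ by \eqref{E:small}, so $g_j(x)\in I_j\subseteq J$. For
$k>j$, the value $g_k(x)$ is the point of $I_k$ nearest to $g_{k-1}(x)$, so it
lies between $g_{k-1}(x)$ and $z_k\in J$. Hence the values never leave $J$ after
step $j$, and $g_N(x)\in J$. \qed

\subsection{Proof of Proposition \ref{P:depth}}
Translate $K$ so that it contains the origin. We repeat \S\ref{S:dense} with
explicit choices of $M$ and of the sets $K_k$.

The centers $f(p)$ entered that argument only through \eqref{E:quad}, so we may
replace them by any vectors $c(p)$ obeying the same inequality. In each
coordinate, let $c(p)$ be the average of the maximum and the minimum of $f$ on
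$\{x\in K:|x-p|\leq\delta/2\}$. On this set $\norm{f(x)-c(p)}\leq\ep/2$. If
instead $t=|x-p|/\delta>1/2$, then cutting the segment from $p$ to $x$ into
$\lceil t\rceil$ equal parts gives
\[\norm{f(x)-c(p)}\leq\frac\ep2+\lceil t\rceil\ep\leq\frac\ep2+4t^2\ep.\]
So we may take $M=4\ep/\delta^2$.

Cover $K$ by closed balls of radius $\delta/12$ centered at a maximal
$\delta/12$-separated subset of $K$. Comparing volumes shows that there are at
most $(1+24R/\delta)^d$ of them. Let the $K_k$ be the nonempty intersections of
$K$ with one of these balls and one of the shells
\[\{x:\ i\delta^2/36\leq|x|^2\leq(i+1)\delta^2/36\},\qquad i=0,1,2,\ldots\]
For $p,x\in K_k$, formula \eqref{E:radius} gives
$r_p(x)\leq M\delta^2/18\leq\ep/4$, which is \eqref{E:small}. On the part of $K$
inside one ball, $|x|^2$ varies by at most $2R\cdot\delta/6$, so this part meets
at most $2+12R/\delta$ shells. Therefore
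\[N\leq(1+24R/\delta)^d\,(2+12R/\delta)\leq(25R/\delta)^{d+1},\]
as required. \qed

\begin{remark}
The length bound $O(R/\delta)^{d+1}$ is stated in \cite[Proposition 3]{HS} for
every compact $K$. The proof there replaces $K$ by a ball and uses the modulus of
continuity of $f$ on the ball, a situation that Proposition \ref{P:depth} covers.
Some such hypothesis is needed, even for general max-min strings. These start
from an affine function $\ell_1$ and take a max or a min with each of the affine
functions $\ell_2,\ldots,\ell_L$ in turn.

To see this, let $K=[0,1]\cup\{3,5\}\cup[7,8]$, with $f(3)=1$, $f(5)=-1$ and
$f=0$ elsewhere, so that $\omega_f(1)=0$. Suppose a string $g$ is within $\ep$ of
$f$. Among $L+1$ equally spaced points of $[0,1]$, two receive their final value
at the same step $k$, which forces $|\ell_k|\leq17L\ep$ on $[0,8]$. The same holds
for $[7,8]$; let $k$ be the later of the two steps. All subsequent steps leave the
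value unchanged at a point of each interval. Hence on $[1,7]$ subsequent minima
are taken with functions $\geq-\ep$, and subsequent maxima with functions
$\leq\ep$. It follows that $g(3)\leq17L\ep$ if step $k$ is a min, and
$g(5)\geq-17L\ep$ otherwise. Thus $L$ cannot stay bounded as $\ep\to0$.
\end{remark}

\section{Proof of the Lower Bound in Theorem \ref{T:main}}\label{S:LB}

Write $Q=[0,1]^d$. The obstruction at width $d$ is the following principle
(cf.\ \cite{BD,Johnson}).

\begin{lemma}\label{L:min}
If $h:\R^d\to\R$ is a $\Relu$ net of width at most $d$, then
$h(z)\geq\min_{\partial Q}h$ for every $z\in Q$.
\end{lemma}

\begin{proof}
After adding neurons with zero weights, we may assume that every hidden layer in
\eqref{E:net} has dimension $d$. Suppose that $h(z)<\min_{\partial Q}h$. By
continuity and the compactness of $\partial Q$, this strict inequality survives
if we perturb the $A_i$ slightly and replace $\Relu(t)$ by $\max(st,t)$ with
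$s>0$ small. We can thereby make $A_k$ nonconstant and every other factor in
\eqref{E:net} a homeomorphism of $\R^d$. The perturbed function is then an open
map $\R^d\to\R$, so it has no local minimum. But the strict inequality forces its
minimum over $Q$ to occur at an interior point, a contradiction.
\end{proof}

Now let $z$ be the center of $Q$ and let $f(x)=|x-z|^2$. Then $f(z)=0$, while
$f\geq1/4$ on $\partial Q$. A net $h$ with $|f-h|<1/8$ on $Q$ satisfies
$h(z)<1/8<\min_{\partial Q}h$, so by Lemma \ref{L:min} its width is at least
$d+1$. For general $m$, apply this to the first coordinate of a net approximating
$(f,0,\ldots,0)$. This completes the proof of Theorem \ref{T:main}. \qed

\end{document}
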